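\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=0.75in]{geometry}
\usepackage{parskip}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\one}{\boldsymbol{1}}

\title{A Short Energy Proof of Average-Pressure Path-Independence\\ in Resin Transfer Moulding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In resin transfer moulding, the flow front can be steered by varying the pressures at several injection gates. Wright, Maclaren, Kelly, Advani and Nicholson proved that the region filled at a given time depends on these pressures only through their time averages. Their proof converts the flow into an obstacle problem and applies the uniqueness theorem for elliptic variational inequalities. We prove the same theorem with a single test function, the time integral of the difference between two pressure fields. It gives an identity in which two non-negative terms add up to zero, and the theorem follows. No obstacle problem, uniqueness theorem or Poincar\'e inequality is used. The proof covers any number of gates, integrable non-negative pressure histories, and bounded, measurable, uniformly positive definite permeability.
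\end{abstract}

\section{Introduction}

In resin transfer moulding (RTM), a composite part is made by forcing liquid resin through a fibre preform enclosed in a mould. The permeability of the preform differs from one part to the next, so the resin may reach the vent while some of the fibres are still dry. One remedy is to adjust the gate pressures as the mould fills. A controller that does so appears to need the entire pressure history in order to know where the resin is.

Wright et al.~\cite[Theorem~1]{Wright} showed that one number per gate is enough: \textit{two non-negative pressure histories that have the same average over $[0,t]$ at every gate fill the same region at time $t$.} This is what allows their neural-network surrogates to take inputs of fixed dimension. With a single gate, the statement amounts to a change of clock. With several gates it does not, since the two flows can pass through quite different shapes before they agree.

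Results of this kind have a long history for Hele-Shaw flow, which obeys the same equations with constant permeability. For injection at point sources, Richardson's moment identities~\cite{Richardson} involve only the total volumes injected; see also Varchenko and Etingof~\cite{VE}. Elliott and Janovsk\'y~\cite{EJ} and Gustafsson~\cite{Gustafsson} integrated the pressure in time, following Baiocchi~\cite{Baiocchi} and Duvaut~\cite{Duvaut}, to obtain an elliptic variational inequality in which time is a parameter. Alazard and Koch~\cite{AK} have more recently extended this approach to unbounded domains. The proof in~\cite{Wright} takes the same route, and it is the only proof we know of for the theorem in its stated generality.

Another line of work proves uniqueness for related evolution equations by subtracting two weak formulations. For Hele-Shaw problems, this has been done by duality~\cite{PQV} and by doubling the variables~\cite{Igbida}. Closest to our argument is the method of Ole\u{\i}nik, Kalashnikov and Chzhou for the porous medium equation~\cite{OKC} (see also~\cite[Lemma~2.2]{LL}), which tests with a time integral of the pressure difference. For pressure fields $p_a$ and $p_b$, their space-time test function would be $\tau\mapsto\int_\tau^t(p_a-p_b)$. It must vanish on the gates for every $\tau$, so it is admissible only when the two histories are identical.

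In the present work, we use just the slice $\tau=0$ of that function. Equality of the averages says precisely that this slice vanishes on the gates. Because resin never retreats, its sign is also known wherever the two filled regions differ. These two observations prove the theorem. Time integration is due to the authors cited above, and the sign argument is an instance of the classical monotonicity method (see Br\'ezis~\cite{Brezis}). Our contribution is to apply them directly to the two flows, which makes the passage through variational inequalities unnecessary.

Section~\ref{sec:Model} sets out the filling model. Section~\ref{sec:Proof} states and proves the theorem, and then compares the argument with the earlier one. Section~\ref{sec:Con} concludes. Appendix~\ref{app:sign} verifies, for fronts of arbitrary roughness, two sign properties that~\cite{Wright} uses without proof. Appendix~\ref{app:comparison}, which the theorem does not need, recovers the comparison lemma of~\cite{Wright}.

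\section{Mathematical Model of RTM Filling}
\label{sec:Model}

This section fixes the notation and the meaning of a solution. The model is that of~\cite{Wright}.

\subsection{Governing equations}

The preform is a bounded, connected Lipschitz domain $D\subset\mathbb{R}^d$, where $d=2$ or $3$. Its boundary is divided into gates $\Gamma_{\rm in}^1,\dots,\Gamma_{\rm in}^{n_g}$ of positive surface measure, a vent $\Gamma_{\rm vent}$, and impermeable walls. The viscosity $\mu$ and the porosity $\phi$ are positive constants. The permeability $K:D\to\mathbb{R}^{d\times d}$ is measurable and essentially bounded, and there is a $\lambda>0$ such that $K(s)\xi\cdot\xi\ge\lambda|\xi|^2$ for all $\xi\in\mathbb{R}^d$ and almost every $s\in D$.

At time $t$ the resin occupies $\Omega(t)\subseteq D$, and the flow front is $\Gamma_{\rm front}(t)=\partial\Omega(t)\cap D$. The initial region $\Omega(0)=\Omega_0$, which may be empty, is fixed throughout. Given gate pressures $a(t)=(a_1(t),\dots,a_{n_g}(t))$, the pressure $p$ and flux $q$ satisfy
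\begin{equation}
\begin{aligned}
q=-\mu^{-1}K\nabla p,\qquad \nabla\cdot q&=0 &&\text{in }\Omega(t),\\
p&=a_j(t) &&\text{on }\Gamma_{\rm in}^j,\\
p&=0 &&\text{on }\Gamma_{\rm front}(t)\cup\Gamma_{\rm vent},\\
q\cdot n&=0 &&\text{on the walls},\\
\phi\,v_n&=q\cdot n &&\text{on }\Gamma_{\rm front}(t),
\end{aligned}
\label{eq:model}
\end{equation}
where $n$ is the outward unit normal and $v_n$ is the normal speed of the front. We set $p=0$ in the dry region.

\subsection{Volume balance and sign properties}

Let $V_0$ be the space of functions in $H^1(D)$ whose trace vanishes on the gates and the vent, and write
\[
B(v,w):=\frac1\mu\int_D K\nabla v\cdot\nabla w\,ds,
\qquad\text{so that}\qquad
B(v,v)\ge\frac\lambda\mu\int_D|\nabla v|^2\,ds .
\]
For a smooth flow and $w\in V_0$, the transport and divergence theorems give
\[
\phi\,\frac{d}{dt}\int_{\Omega(t)}w\,ds
=\int_{\Gamma_{\rm front}(t)}w\,q\cdot n\,dS
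=\int_{\Omega(t)}q\cdot\nabla w\,ds
=-B(p(t),w).
\]
Hence, up to the filling time $T$, we have the \emph{volume balance}
\begin{equation}
\phi\int_{\Omega(t)}w\,ds+\int_0^tB(p(\tau),w)\,d\tau=\phi\int_{\Omega_0}w\,ds,
\qquad w\in V_0,\quad 0\le t\le T.
\label{eq:balance}
\end{equation}
When $K$ is only measurable, or when fronts merge, \eqref{eq:model} is understood through this weak form. Thus a \emph{solution} on $[0,T]$ consists of measurable sets $\Omega(t)\subseteq D$ and a pressure $p\in L^1(0,T;H^1(D))$ satisfying \eqref{eq:balance}, such that for almost every $\tau$ the function $p(\tau)$ vanishes outside $\Omega(\tau)$, has trace $a_j(\tau)$ on $\Gamma_{\rm in}^j$, and has trace $0$ on $\Gamma_{\rm vent}$. Relations between sets or functions on $D$ are always meant up to null sets.

If the gate pressures are non-negative, then the pressure is non-negative and the resin never retreats:
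\begin{equation}
p\ge0,\qquad\qquad \Omega(\tau)\subseteq\Omega(t)\quad\text{for }\tau\le t.
\label{eq:sign}
\end{equation}
For a smooth flow, the first property is the maximum principle. It implies that $\nabla p=-|\nabla p|\,n$ on the front, so that $\mu\phi\,v_n=|\nabla p|\,Kn\cdot n\ge0$, which is the second. Both properties are taken as given in~\cite{Wright}. For completeness, Appendix~\ref{app:sign} derives them for every solution in the above sense.

\section{Proof of the Average-Pressure Theorem}
\label{sec:Proof}

We now prove the theorem from \eqref{eq:balance} and \eqref{eq:sign}, and then identify the steps of the earlier proof that have been removed.

\subsection{The energy identity}

\begin{theorem}[Average-pressure path-independence]
\label{thm:main}
Let $D$, $K$, $\mu$ and $\phi$ be as in Section~\ref{sec:Model}. Let $(\Omega_a,p_a)$ and $(\Omega_b,p_b)$ be solutions driven by the gate pressures $a\in L^1(0,T_a;\mathbb{R}_+^{n_g})$ and $b\in L^1(0,T_b;\mathbb{R}_+^{n_g})$. If $0<t\le\min\{T_a,T_b\}$ and
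\begin{equation}
\int_0^ta(\tau)\,d\tau=\int_0^tb(\tau)\,d\tau,
\label{eq:average}
\end{equation}
then $\one_{\Omega_a(t)}=\one_{\Omega_b(t)}$ almost everywhere in $D$.
\end{theorem}

\begin{proof}
Define
\[
z:=\int_0^t\bigl(p_a(\tau)-p_b(\tau)\bigr)\,d\tau\in H^1(D).
\]
The trace commutes with this integral, so $z$ vanishes on the vent and, by \eqref{eq:average}, on every gate. Thus $z\in V_0$. Subtracting the volume balances of the two flows gives
\begin{equation}
B(z,w)+\phi\int_D\bigl(\one_{\Omega_a(t)}-\one_{\Omega_b(t)}\bigr)\,w\,ds=0,\qquad w\in V_0.
\label{eq:difference}
\end{equation}
By \eqref{eq:sign}, the set $\Omega_a(t)\setminus\Omega_b(t)$ has been dry in flow $b$ throughout $[0,t]$, so on this set $z=\int_0^tp_a\,d\tau\ge0$. In the same way, $z\le0$ on $\Omega_b(t)\setminus\Omega_a(t)$. Taking $w=z$ in \eqref{eq:difference} therefore yields
\begin{equation}
B(z,z)+\phi\int_D\bigl|\one_{\Omega_a(t)}-\one_{\Omega_b(t)}\bigr|\,|z|\,ds=0.
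\label{eq:energy}
\end{equation}
Both terms are non-negative, so $B(z,z)=0$ and hence $\nabla z=0$. The first term of \eqref{eq:difference} then vanishes for every $w$. It follows that $\one_{\Omega_a(t)}-\one_{\Omega_b(t)}$ integrates to zero against every $w\in C_c^\infty(D)$, and so it is zero almost everywhere.
\end{proof}

\begin{remark}
The proof uses neither the dimension, nor symmetry of $K$, nor any regularity of the front. It is also insensitive to the precise definition of a solution. All it needs is that, for each flow, $u=\int_0^tp\,d\tau$ lies in $H^1(D)$, has the integrated boundary values, satisfies the volume balance, is non-negative, and vanishes outside $\Omega(t)$. These are the facts from which the variational inequality of~\cite{Wright} is derived, so the present proof applies whenever that one does.
\end{remark}

\subsection{Relation to the obstacle-problem argument}

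The two proofs share the starting point \eqref{eq:balance}--\eqref{eq:sign}, and both end by reading off the filled region from \eqref{eq:difference}. In between, the proof in~\cite{Wright} has three stages.
\begin{itemize}
\item It introduces the convex set of non-negative $H^1$ functions with the integrated boundary values.
\item It shows, using a complementarity relation, that each time-integrated pressure solves a variational inequality over this set, from which the filled region has been eliminated.
\item It applies the uniqueness theorem for coercive variational inequalities~\cite{KS}. The coercivity required there comes from the Poincar\'e inequality on $V_0$.
\end{itemize}
The substitution $w=z$ replaces all three. The reason is that uniqueness for a variational inequality is itself proved by testing with the difference of two solutions. The identity \eqref{eq:energy} shows that this test already succeeds on the volume balances. The filled regions need not be eliminated first, because the term that contains them has the right sign.

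\section{Conclusion}
\label{sec:Con}

This paper derives the average-pressure theorem of~\cite{Wright}, under its original hypotheses, from the single identity \eqref{eq:energy}. Each hypothesis has one role. Equal averages make the test function admissible, non-negative gate pressures fix its sign where the two regions differ, and positive definiteness of the permeability forces its gradient to vanish.

Two limitations should be noted. First, like the original theorem, Theorem~\ref{thm:main} compares given flows and does not assert that they exist. For existence, the obstacle problem remains the natural tool. Second, the time integral passes inside $B$ only because $K/\mu$ does not depend on time, so the argument does not cover a resin whose viscosity changes as it cures.

\section*{Declarations}

\paragraph{Data availability} No data were generated or used in this work.

\appendix

\section{Sign properties for rough fronts}
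\label{app:sign}

This appendix shows that \eqref{eq:sign} follows from the definition of a solution, and so is not an additional assumption. We use the standard truncation rules. If $v\in H^1(D)$, then $v^+=\max(v,0)$ lies in $H^1(D)$, with $\nabla v^+=\one_{\{v>0\}}\nabla v$, and $\nabla v=0$ almost everywhere on $\{v=0\}$~\cite[Lemmas~7.6 and~7.7]{GT}. The trace of $v^+$ is the positive part of the trace of $v$.

We also borrow a test function familiar from the dam problem (see, e.g.,~\cite{CC}). For non-negative $v\in H^1(D)$ and non-negative $\zeta\in C_c^\infty(D)$,
\begin{equation}
B\bigl(v,\min(\zeta,kv)\bigr)\;\ge\;\frac1\mu\int_{\{kv>\zeta\}}K\nabla v\cdot\nabla\zeta\,ds\;\longrightarrow\;B(v,\zeta)
\qquad\text{as }k\to\infty.
\label{eq:truncation}
\end{equation}
The inequality holds because the omitted integrand is $k\,K\nabla v\cdot\nabla v\ge0$. The limit holds by dominated convergence, since the sets $\{kv>\zeta\}$ increase to $\{v>0\}$, outside which $\nabla v=0$.

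\begin{lemma}[Sign properties]
Every solution with non-negative gate pressures satisfies \eqref{eq:sign}.
\end{lemma}

\begin{proof}
Almost every $\tau\in(0,T)$ is a Lebesgue point of $p:(0,T)\to H^1(D)$ at which $p(\tau)$ has the prescribed traces and vanishes outside $\Omega(\tau)$. Fix such a $\tau$ and put $v=p(\tau)$. By \eqref{eq:balance}, for every $w\in V_0$ the function $t\mapsto\phi\int_{\Omega(t)}w\,ds$ has derivative $-B(v,w)$ at $\tau$. If $w$ is non-negative and vanishes outside $\Omega(\tau)$, this function attains its maximum at $\tau$, so the derivative is zero. Splitting a general $w$ into its positive and negative parts, we obtain the weak pressure equation
\begin{equation}
B(v,w)=0\qquad\text{for all $w\in V_0$ that vanish outside $\Omega(\tau)$.}
\label{eq:pressure}
\end{equation}
Since $a(\tau)\ge0$, we may take $w=\min(v,0)$, which gives $B(w,w)=B(v,w)=0$. Hence $w$ is constant, and the constant is zero because $w$ vanishes on the gates. Thus $v\ge0$.

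Now let $\zeta\in C_c^\infty(D)$ be non-negative. Taking $w=\min(\zeta,kv)$ in \eqref{eq:pressure} and applying \eqref{eq:truncation} gives $B(p(\tau),\zeta)\le0$. This holds for almost every $\tau$, so $\int_{\Omega(t)}\zeta\,ds$ is non-decreasing in $t$ by \eqref{eq:balance}. As $\zeta$ was arbitrary, $\Omega(t_1)\subseteq\Omega(t_2)$ whenever $t_1\le t_2$.
\end{proof}

\section{Comparison of filled regions}
\label{app:comparison}

To show that constant pressures suffice for control, Wright et al.\ combine their theorem with a comparison lemma~\cite[Lemma~3]{Wright}. They prove that lemma using the comparison principle for obstacle problems and the strong maximum principle. Neither tool is needed, so this application also goes through without the obstacle problem.

\begin{lemma}[Comparison]
Let $(\Omega_a,p_a)$ and $(\Omega_b,p_b)$ be solutions with non-negative gate pressures $a$ and $b$, and let $t_a\in[0,T_a]$ and $t_b\in[0,T_b]$. If $\int_0^{t_a}a\,d\tau\le\int_0^{t_b}b\,d\tau$ componentwise, then $\Omega_a(t_a)\subseteq\Omega_b(t_b)$.
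\end{lemma}

\begin{proof}
Put $v=\int_0^{t_b}p_b\,d\tau-\int_0^{t_a}p_a\,d\tau$. Subtracting the volume balances gives
\begin{equation}
B(v,w)=\phi\int_D\bigl(\one_{\Omega_a(t_a)}-\one_{\Omega_b(t_b)}\bigr)\,w\,ds,\qquad w\in V_0.
\label{eq:compare}
\end{equation}
By \eqref{eq:sign}, we have $\{v<0\}\subseteq\Omega_a(t_a)$ and $\{v>0\}\subseteq\Omega_b(t_b)$.

The trace of $v$ is non-negative on the gates and the vent, so $w=\min(v,0)$ lies in $V_0$. For this $w$, the first inclusion makes the right-hand side of \eqref{eq:compare} non-positive, while the left-hand side equals $B(w,w)$. Hence $w$ is constant, and it is zero because it vanishes on the gates. Thus $v\ge0$.

Next, let $\zeta\in C_c^\infty(D)$ be non-negative and take $w=\min(\zeta,kv)$. By the second inclusion, the right-hand side of \eqref{eq:compare} is again non-positive, so \eqref{eq:truncation} gives $B(v,\zeta)\le0$. Using \eqref{eq:compare} with $w=\zeta$, we find that $\int_D(\one_{\Omega_a(t_a)}-\one_{\Omega_b(t_b)})\,\zeta\,ds\le0$ for every such $\zeta$, which proves the claim.
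\end{proof}

\end{document}
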